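\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Imag}{Im}

\title{Nonlinear Consensus-on-Measurement Filtering: The Worst-Case Number of Fusion Steps Is Linear in the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consensus on measurement-based distributed filtering (CMDF), the nodes run $L$ averaging steps per sample and use the result in place of the exact network sum. For linear Gaussian systems, the number of steps needed to approach centralized accuracy does not depend on the state dimension $n$. This paper determines the worst-case number for nonlinear systems and exact local Bayes updates. The systems satisfy Lipschitz-type bounds and collective incremental detectability, with nondegenerate Gaussian-type process noise and Gaussian sensor noise. The constant in these conditions is fixed and sufficiently large.

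First, the excess mean square error of CMDF is at most $e^{O(n)}\varepsilon^2$ at all times, where $\varepsilon\le 1/2$ is the largest relative error of the fusion weights. Second, for large $n$ an exponential factor is unavoidable. This holds in steady state, for time-invariant systems with identical linear sensors, and for every estimator that uses only the fused data. Consequently, for a fixed weight matrix with second largest eigenvalue modulus in $(0,1)$, an excess error $\delta<1/2$ per coordinate takes $\Theta(n+\ln(1/\delta))$ fusion steps in the worst case. Finally, when the excess error at each time is averaged over the sensor noise level, the worst case for CMDF still takes order $n$ steps, whereas a filter that uses the true covariance of the fused data needs a number independent of $n$.
\end{abstract}

\noindent\textbf{Keywords:} Distributed filtering, Consensus, Information fusion, Nonlinear filtering, Channel polarization

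\section{Introduction}
A sensor network can estimate the state of a target either at a fusion center or at every node. The second architecture avoids a single point of failure, but each node must then obtain the information of the whole network from its neighbors. In consensus on measurement-based distributed filtering (CMDF), introduced by Olfati-Saber \cite{olfati}, this is done by $L$ averaging steps between two samples. The same mechanism underlies the nonlinear filters of Battistelli \emph{et al.} \cite{batt15} and the likelihood consensus of Hlinka \emph{et al.} \cite{hlinka}. The basic design question is how large $L$ has to be.

For linear systems, Qian \emph{et al.} \cite{qian} showed that a node with finite $L$ runs a Kalman filter with a mismatched noise covariance. By comparing Riccati equations, they proved that its steady-state gap to the centralized filter decays exponentially in $L$, with a system-dependent prefactor. Periodic systems were treated in \cite{periodic}. Yang \emph{et al.} \cite{yang} removed the inconsistency caused by the mismatch, by computing the true covariance of the fused measurement.

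Less is known for nonlinear systems. Battistelli and Chisci \cite{batt16} proved local stability of a consensus extended Kalman filter, and Bandyopadhyay and Chung \cite{bandy} bounded the error of the fused likelihood. Kalogerias and Petropulu \cite{kalog} compared distributed and centralized posteriors for finite-state models, with a number of steps that grows with the horizon. In centralized filtering, time-uniform perturbation bounds are classical under mixing conditions \cite{legland}, and forgetting of the prior is known for several non-mixing models \cite{klept,douc}. These results do not determine how the required $L$ depends on the size of the system.

This paper settles that dependence up to constant factors, starting from the mismatch viewpoint of \cite{qian}. Under Assumptions \ref{as1}--\ref{as3} (connectivity, regularity and detectability), the contributions are as follows:
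\begin{enumerate}
\item The error of nonlinear CMDF is bounded when the $L$-step neighbors are detectable (\textbf{Theorem \ref{thmbound}}). Once the weights are within $1/2$ of their limit, the gap to the centralized filter is at most $e^{O(n)}$ times the squared weight error, uniformly in time (\textbf{Theorem \ref{thmupper}}). The system may be unstable and the noise need not be small.
\item An exponential prefactor is necessary, in steady state and for every estimator based on the fused data (\textbf{Theorem \ref{thmlower}}). For large $n$, a mean square weight error of $e^{-cn}$ can raise the error of one state coordinate from at most $2$ to at least $n$. Hence the worst-case number of fusion steps is linear in $n$, unless the weight matrix averages exactly in finitely many steps (\textbf{Corollary \ref{corlaw}}).
\item After averaging over the sensor noise level, a consistent filter has a dimension-free gap per coordinate, while the worst-case gap of CMDF does not improve in this way (\textbf{Theorem \ref{thmavg}}). This quantifies the cost of inconsistency, an issue raised in the conclusion of \cite{qian}.
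\end{enumerate}

Section \ref{sec2} gives the model and some lemmas. Section \ref{sec3} states the results, Section \ref{sec4} illustrates them, and Section \ref{sec5} concludes. The longer proofs are in the appendices.

\textit{Notation:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ the spectral norm. Symmetric matrices are ordered by positive semi-definiteness, and $X^\dagger$ is the pseudoinverse. $\#J$ is the cardinality of $J$, and $\sat$ is the projection of $\R$ onto $[-1,1]$. The letter $M\ge1$ denotes a constant that depends only on the parameter $\kappa$ below and may change between occurrences. One writes $X\prec s$ if $\E e^{X/M}\le e^s$ for such an $M$. By the Jensen and Cauchy--Schwarz inequalities, $X\prec Ms$ implies $X\prec s$, and $X,Y\prec s$ imply $X+Y\prec s$. If $X\ge0$ and $X\prec n$, then $\|X\|_{L^6}\le Mn$.

\section{Preliminaries}\label{sec2}
\subsection{Graph Theory}
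The network has node set $\mathcal V=\{1,\dots,N\}$ and a doubly stochastic weight matrix $\mathcal L=[l_{ij}]$, where $l_{ij}>0$ means that node $i$ hears node $j$. Let $q$ be the spectral radius of $\mathcal L-\mathbf 1\mathbf 1^T/N$. For $L\ge1$ fusion steps, define
\[
w_{ij}=N(\mathcal L^L)_{ij},\qquad
\varepsilon_i=\max_j|w_{ij}-1|,\qquad
\chi_i^2=\frac1N\sum_{j}(w_{ij}-1)^2 .
\]
The weights $w_{i1},\dots,w_{iN}$ have mean one. The $L$-step neighbors of $i$ are the nodes $j$ with $w_{ij}>0$.

\subsection{Target System and Sensor Model}
The state $x_k\in\R^n$ and the measurements satisfy
\begin{equation}\label{model}
x_k=f_k(x_{k-1})+\omega_k,\qquad y_{j,k}=C_j\phi(x_k)+v_{j,k},\qquad k\ge0,\ j\in\mathcal V .
\end{equation}
The maps $f_k$ are measurable, and $f_0$ is constant, so that $\omega_0$ describes the prior. All noise variables are independent, $\omega_k$ has density $e^{-V_k}$, and $v_{j,k}\sim\mathcal N(0,R_j)$ with $R_j>0$. The feature map $\phi$ is common to the nodes. Any finite family of sensor functions has this form, since $\phi$ can stack them. Put $h_j=R_j^{-1/2}C_j\phi$, and let $h_{\mathcal J}$ stack the $h_j$ with $j\in\mathcal J\subseteq\mathcal V$.

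The centralized filter $\pi_k$ is the conditional density of $x_k$ given all measurements up to time $k$. Its mean is $\hat x_k$, and $P_k=\E(x_k-\hat x_k)(x_k-\hat x_k)^T$.

Fix $\kappa\ge2$. For two arbitrary sequences $(x_l)$ and $(x_l+e_l)$ in $\R^n$, the differences of their disturbances and outputs are
\begin{equation}\label{dg}
d_l=e_l-f_l(x_{l-1}+e_{l-1})+f_l(x_{l-1}),\qquad
g_l=h_{\mathcal J}(x_l+e_l)-h_{\mathcal J}(x_l).
\end{equation}
The set $\mathcal J$ is called \emph{$\kappa$-detectable} if, for all such sequences and all $0\le s\le t$,
\begin{equation}\label{detect}
\sum_{l=s}^t|e_l|^2\le\kappa\Big(|e_s|^2+\sum_{l=s+1}^t|d_l|^2+\sum_{l=s}^t\big(|g_l|^2+n\big)\Big).
\end{equation}
This is a summed form of exponential incremental input/output-to-state stability (cf.\ \cite{sontag}), relaxed by the additive term $n$.

\subsection{Some Useful Lemmas}
\begin{lemma}\label{lmgraph}
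If the graph is strongly connected and all $l_{ii}>0$, then $q<1$ and
\[
q^L\le\max_i\chi_i\le\max_i\varepsilon_i\le N\big\|(\mathcal L-\mathbf 1\mathbf 1^T/N)^L\big\|_2 .
\]
The right side decays exponentially in $L$, and it equals $Nq^L$ if $\mathcal L$ is symmetric.
\end{lemma}
\begin{proof}
The Perron--Frobenius theorem gives $q<1$. The matrix $(\mathcal L-\mathbf 1\mathbf 1^T/N)^L$ has entries $(w_{ij}-1)/N$ and spectral radius $q^L$. Its squared Frobenius norm is $N^{-1}\sum_i\chi_i^2$, and this is at least $q^{2L}$. Each entry is bounded by the spectral norm.
\end{proof}

The next lemma is a form of the matrix Kantorovich inequality \cite{marshall}.
\begin{lemma}\label{lmkant}
Let $X_j\ge0$ be symmetric, $|w_j-1|\le\varepsilon<1$, and $A_p=\sum_jw_j^pX_j$. Then $A_1A_2^\dagger A_1\ge(1-\varepsilon^2)A_0$.
\end{lemma}
\begin{proof}
The matrices $A_p$ have the same range. Expanding $(A_1-A_2)A_2^\dagger(A_1-A_2)\ge0$ gives $A_1A_2^\dagger A_1\ge2A_1-A_2=\sum_j\big(1-(w_j-1)^2\big)X_j$.
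\end{proof}

\begin{lemma}\label{lmgauss}
Let $v$ be a standard Gaussian vector of any dimension. Let $g$ be a $\kappa^{3/2}$-Lipschitz map on $\R^n$ with $g(0)=0$, and put $\eta=1/(8\kappa^2)$. Then
\[
\sup_{e\in\R^n}\big(|v^Tg(e)|-\eta|e|^2\big)\prec n .
\]
\end{lemma}
The proof is given in Appendix \ref{pfgauss}.

\subsection{Problem Formulation}
Two problems are studied, with $\kappa$ fixed and $n$ arbitrary:
\begin{enumerate}
\item Find the worst-case gap between CMDF and the centralized filter, and hence the number of fusion steps that guarantees a given accuracy.
\item Decide whether this number can be reduced by making better use of the fused data.
\end{enumerate}

\section{Main Results}\label{sec3}
The following assumptions are used.
\begin{assumption}\label{as1}
The graph is strongly connected and all $l_{ii}>0$.
\end{assumption}
\begin{assumption}\label{as2}
For all $k,x,x'$ and $\omega$,
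\begin{gather*}
|f_k(x)-f_k(x')|^2\le\kappa(|x-x'|^2+n),\qquad |h_{\mathcal V}(x)-h_{\mathcal V}(x')|^2\le\kappa|x-x'|^2,\\
|\omega|^2/\kappa-\kappa n\le V_k(\omega)\le\kappa(|\omega|^2+n).
\end{gather*}
\end{assumption}
\begin{assumption}\label{as3}
The set $\mathcal V$ of all sensors is $\kappa$-detectable.
\end{assumption}

The bounds on $V_k$ play the role of the condition $Q>0$ in \cite{qian}, and Assumption \ref{as3} plays the role of collective observability. The additive terms $n$ admit bounded perturbations of the dynamics, including discontinuous ones.

The lower bounds do not use this slack. Call a system \emph{standard} if it satisfies Assumptions \ref{as2} and \ref{as3} and, in addition:
\begin{itemize}
\item $f_0=0$, $f_k=f$ for $k\ge1$, and $\omega_k\sim\mathcal N(0,I)$;
\item the sensors are linear and identical, with $R_j=I$;
\item the bound on $f$ and inequality \eqref{detect} hold with the terms $n$ deleted.
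\end{itemize}

\subsection{Algorithm Stability Analysis}
Algorithm \ref{alg} has the same fusion stage as the algorithm in \cite{qian}. Its prediction and correction are the Bayes versions of the Kalman steps, as in \cite{hlinka,batt15}.

\begin{algorithm}[ht]
\caption{Nonlinear CMDF at node $i$}\label{alg}
\textbf{Prediction:} $\pi^-_{i,k}(x)=\int e^{-V_k(x-f_k(x'))}\pi_{i,k-1}(x')\,dx'$, where $\pi^-_{i,0}$ is the density of $x_0$.

\textbf{Fusion:} Start from $S_i^{(0)}=NC_i^TR_i^{-1}C_i$ and $I_{i,k}^{(0)}=NC_i^TR_i^{-1}y_{i,k}$. For $m=1,\dots,L$,
\[
S_i^{(m)}=\sum_jl_{ij}S_j^{(m-1)},\qquad I_{i,k}^{(m)}=\sum_jl_{ij}I_{j,k}^{(m-1)} .
\]
\textbf{Correction:} $\pi_{i,k}(x)\propto\pi^-_{i,k}(x)\exp\big(\phi(x)^TI_{i,k}^{(L)}-\tfrac12\phi(x)^TS_i^{(L)}\phi(x)\big)$.
\end{algorithm}

The node reports the mean $\hat x_{i,k}$ and the covariance $P_{i,k}$ of $\pi_{i,k}$. Its true error covariance and its gap per coordinate are
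\[
\tilde P_{i,k}=\E(x_k-\hat x_{i,k})(x_k-\hat x_{i,k})^T,\qquad
G_{i,k}=\frac1n\tr\big(\tilde P_{i,k}-P_k\big).
\]
The correction multiplies the log-likelihood of sensor $j$ by $w_{ij}$. Thus the node runs the Bayes filter for the covariances $R_j/w_{ij}$ on data generated with $R_j$.

\begin{theorem}\label{thmbound}
Let Assumption \ref{as2} hold. Suppose that the $L$-step neighbors of node $i$ form a $\kappa$-detectable set and that their weights lie in $[1/\kappa,\kappa]$. Then, for all $k$,
\[
\E\int e^{|x-x_k|^2/M}\pi_{i,k}(x)\,dx\le e^n,\qquad \tr\tilde P_{i,k}\le Mn .
\]
\end{theorem}
The proof is given in Appendix \ref{pfbound}. For given $\mathcal L$ and $L$, the condition on the weights can always be met by enlarging $\kappa$. Taking all weights equal to one gives $\tr P_k\le Mn$ under Assumptions \ref{as2} and \ref{as3}.

\subsection{Performance Analysis}
\begin{theorem}\label{thmupper}
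Let Assumptions \ref{as2} and \ref{as3} hold, and let $\varepsilon_i\le1/2$. Then, for all $k$,
\begin{equation}\label{tv}
\E\Big(\int\big(1+|x-x_k|^2\big)\,|\pi_{i,k}(x)-\pi_k(x)|\,dx\Big)^2\le e^{Mn}\varepsilon_i^2 .
\end{equation}
Moreover, $\tilde P_{i,k}\ge P_k$, and
\[
G_{i,k}\le e^{Mn}\varepsilon_i^2,\qquad \big\|\E P_{i,k}-\tilde P_{i,k}\big\|_2\le e^{Mn}\varepsilon_i .
\]
\end{theorem}
The proof is given in Appendix \ref{pfupper}. The constant $M$ does not depend on the network or on the dimensions of $\phi$ and $y_{j,k}$.

\begin{remark}\label{rmlinear}
For a linear Gaussian system there is no exponential factor. In that case $\hat x_{i,k}$ is the last block of a least-squares estimate of $(x_0,\dots,x_k)$. The whitened process equations have weight one, and those of sensor $j$ have weight $w_{ij}$. With $X_j$ in Lemma \ref{lmkant} running over the Gram matrices of these equations, the error covariance of the path is $A_1^{-1}A_2A_1^{-1}$, and the centralized one is $A_0^{-1}$. Hence
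\[
\tilde P_{i,k}\le P_k/(1-\varepsilon_i^2),
\]
and $G_{i,k}\le M\varepsilon_i^2$ under the hypotheses of Theorem \ref{thmupper}.
\end{remark}

To show that nonlinear systems are different, one needs a signal whose estimation error reacts sharply to the noise level and which can be generated with little memory.

Take a complete binary tree of depth $D$ and a word $\varsigma\in\{+,-\}^D$. The vertices at depth $l<D$ carry the letter $\varsigma_{l+1}$. Label the root with a fair sign $\sigma$, called the \emph{secret}. A $+$ vertex passes its label to both children. A $-$ vertex gives a fresh fair sign to its first child, and gives the product of that sign and its own label to its second child. The leaf labels are the \emph{shares}. Let $\mathsf m_\varsigma(\nu)$ be the minimum mean square error of $\sigma$ when the shares are observed in independent $\mathcal N(0,\nu)$ noise.

\begin{lemma}\label{lmpolar}
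There is an absolute $\vartheta\in(0,1)$ such that, for every large $D$ and $\delta_D=\vartheta^D$, some word $\varsigma\in\{+,-\}^D$ satisfies
\[
\mathsf m_\varsigma(2)\le\delta_D,\qquad \mathsf m_\varsigma\big(2e^{\delta_D}\big)\ge1-2\delta_D .
\]
\end{lemma}
The channels from secret to shares are Ar{\i}kan's polarized channels \cite{arikan}. The lemma is a consequence of their polynomial speed of polarization \cite{guruxia,guruvel}, with a word selected as in polar wiretap coding \cite{mahdavifar}. A short proof is included in Appendix \ref{pfpolar}.

\begin{theorem}\label{thmlower}
There are absolute constants $\kappa_0,n_0$ and $c>0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge n_0$, and fix any network, any $L$ and any node $i$. Then there is a standard system of dimension $n$ such that every sequence of estimators $\check x_k=\check x_k\big(I_{i,0}^{(L)},\dots,I_{i,k}^{(L)}\big)$ satisfies
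\begin{equation}\label{lower}
\limsup_{k\to\infty}\frac1n\Big(\E|x_k-\check x_k|^2-\tr P_k\Big)\ge\frac12\min\big\{1,\;e^{cn}\chi_i^2\big\}.
\end{equation}
In the range $\chi_i^2\ge e^{-cn}$, the system depends only on $n$ and $N$. It then has a coordinate whose mean square error, for all large $k$, is at most $2$ for the centralized filter and at least $n$ for every such estimator.
\end{theorem}
The proof is given in Appendix \ref{pflower}.

\begin{remark}
The main difficulty is that the system must keep a secret for an exponentially long time although it is detectable. The construction stores its memory in the phase difference of two blocks of the state. One block is a fresh random phase, which is determined by the recent disturbances. The other block is measured. Disturbances and outputs together determine the state, as detectability requires, but the measured phase alone is uniformly distributed.
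\end{remark}

Let $L^*(n,\delta)$ be the least $L_0\ge1$ such that $\limsup_kG_{i,k}\le\delta$ for all $L\ge L_0$, all nodes, and all $n$-dimensional systems satisfying Assumptions \ref{as2} and \ref{as3}.

\begin{corollary}\label{corlaw}
Let Assumption \ref{as1} hold with $q>0$, and let $\kappa\ge\kappa_0$, $n\ge n_0$ and $0<\delta<1/2$. If $\mathcal L$ is symmetric, then
\[
\frac{cn+\ln\frac1{2\delta}}{2\ln(1/q)}\;\le\;L^*(n,\delta)\;\le\;
\left\lceil\frac{Mn+2\ln N+\ln\frac1\delta}{2\ln(1/q)}\right\rceil .
\]
Without symmetry, $L^*(n,\delta)=\Theta(n+\ln(1/\delta))$, with constants depending on $\kappa$ and $\mathcal L$. The same bounds hold if $\limsup_k$ is replaced by $\sup_k$, or if CMDF is replaced by the best estimator based on the fused data.
\end{corollary}
\begin{proof}
By Lemma \ref{lmgraph}, some node has $\chi_i^2\ge q^{2L}$. Thus \eqref{lower} forces $e^{cn}q^{2L}\le2\delta$ at $L=L^*$. Conversely, $\max_i\varepsilon_i^2\le\delta e^{-Mn}$ implies $\varepsilon_i\le1/2$, and then $G_{i,k}\le\delta$ for all $k$ by Theorem \ref{thmupper}. The upper bounds now follow from Lemma \ref{lmgraph}.
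\end{proof}

The system of Theorem \ref{thmlower} is tuned to one noise level. To remove the benefit of tuning, replace every $R_j$ by $\nu R_j$, with $\nu$ known to all filters, and average over $\nu\in[1,2]$. Denote the gap of CMDF by $G_{i,k}(\nu)$.

The noise in $I_{i,k}^{(L)}$ has covariance $\bar S_i=\sum_jw_{ij}^2C_j^TR_j^{-1}C_j$, which can be computed by the distributed methods of \cite{yang}. The \emph{consistent filter} uses the correction factor
\[
\exp\Big(-\tfrac12\big(I_{i,k}^{(L)}-S_i^{(L)}\phi(x)\big)^T\bar S_i^\dagger\big(I_{i,k}^{(L)}-S_i^{(L)}\phi(x)\big)\Big).
\]
It computes the exact conditional law of $x_k$ given the fused data, and it is the nonlinear version of the modified filter in \cite{yang}. Denote its gap per coordinate by $\bar G_{i,k}(\nu)$.

\begin{theorem}\label{thmavg}
(a) Under Assumptions \ref{as2} and \ref{as3}, if $\varepsilon_i\le1/2$, then for all $k$,
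\[
\int_1^2\bar G_{i,k}(\nu)\,d\nu\le M\varepsilon_i^2 .
\]
(b) The absolute constants $\kappa_0,n_0,c$ can be chosen so that the following also holds. If $\kappa\ge\kappa_0$, $n\ge n_0$ and $e^{-cn}\le\chi_i^2\le n^{-2}$, then there are a standard system of dimension $n$ and a time $k$ such that $G_{i,k}(\nu)\ge1$ for every $\nu\in[1,2]$.
\end{theorem}
The proof is given in Appendix \ref{pfavg}.

\begin{corollary}\label{coravg}
Fix a network satisfying Assumption \ref{as1} with $q>0$, and fix $\kappa\ge\kappa_0$ and $\delta\in(0,1)$. In the definition of $L^*$, use the supremum over $k$ of the gap averaged over $\nu\in[1,2]$. Then, as $n\to\infty$, CMDF needs $\Theta(n)$ fusion steps, and the consistent filter needs $O(1)$.
\end{corollary}
\begin{proof}
The upper bounds follow from Lemma \ref{lmgraph}, Theorem \ref{thmavg}(a), and Theorem \ref{thmupper} with $2\kappa$. For $L=\lfloor cn/(2\ln(1/q))\rfloor$ and large $n$, Lemma \ref{lmgraph} places $\max_i\chi_i^2$ in $[e^{-cn},n^{-2}]$, so Theorem \ref{thmavg}(b) applies.
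\end{proof}

\subsection{Discussion}
Finite fusion has two effects. It loses a small fraction of the information, and it leads the node to assume the wrong noise covariance. In linear Gaussian systems, neither effect is amplified by the dimension. In nonlinear systems, each can be amplified exponentially. The first effect cannot be repaired at the node, but it is small on average over the noise level. The second can be large on a whole interval of noise levels, but it can be repaired.

The proof of Theorem \ref{thmlower} uses only that the weights are real numbers with mean one. It therefore also covers polynomially accelerated consensus. If a node keeps several combinations of the current measurements, such as its intermediate iterates, then for identical sensors the mean-one combination of least variance is a sufficient statistic. The theorem holds with the value of $\chi_i$ for that combination. It gives no bound for exact aggregation, where $\chi_i=0$, and it does not cover schemes that exchange priors or retransmit old measurements.

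\section{Illustrative Example}\label{sec4}
This illustration is analytical. Let $f(x)=Ax+\tilde f(x)$ and $h_{\mathcal V}(x)=Cx+\tilde h(x)$, with a Gaussian prior and Gaussian process noise, both nondegenerate. Suppose that $(A,C)$ is detectable, $\tilde f$ is bounded, and $\tilde h$ is bounded and Lipschitz. An example is the tracking model of \cite{qian} with an arbitrary bounded state-dependent maneuver. Choose $K$ with $A-KC$ Schur stable. Then \eqref{dg} gives
\[
e_l=(A-KC)e_{l-1}+Kg_{l-1}+d_l+\text{a bounded term},
\]
and Young's convolution inequality yields \eqref{detect} for some $\kappa$. Thus Theorem \ref{thmupper} applies, with no smallness condition on $\tilde f$ or $\tilde h$.

Now take two nodes with $l_{11}=l_{22}=3/4$, so that $\varepsilon_i=\chi_i=2^{-L}$. The system above has a gap $O(4^{-L})$, uniformly in time. By Remark \ref{rmlinear}, four fusion steps bring every linear Gaussian system within $0.4\%$ of the centralized covariance, in any dimension. For the system of Theorem \ref{thmlower}, every $L\le cn/\ln4$ leaves one coordinate with at least $n/2$ times the centralized error. The constants $c$ and $n_0$ have not been optimized, so this last statement describes scaling and is not a numerical design rule.

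\section{Conclusion}\label{sec5}
For nonlinear systems satisfying Assumptions \ref{as2} and \ref{as3}, the gap between CMDF and the centralized filter decays exponentially in the number of fusion steps, uniformly in time. In the worst case the prefactor is exponential in the state dimension, for any estimator that uses only the fused data. The worst-case number of inexact fusion steps is therefore linear in the dimension. Using the true covariance of the fused data removes this dependence on average over the noise level. The exact exponent in the prefactor, degenerate process noise, and filters that also fuse priors are left open.

\appendix

\section{Proof of Lemma \ref{lmgauss}}\label{pfgauss}
Put $b=\kappa^{3/2}$. For an integer $r\ge1$ and either sign, let $Y_r=\sup_{|e|\le r}\pm v^Tg(e)$. The increments of this process have no larger variance than those of $b\tilde v^Te$, where $\tilde v\sim\mathcal N(0,I_n)$. The Sudakov--Fernique inequality gives $\E Y_r\le br\sqrt n$. Since $Y_r$ is $br$-Lipschitz in $v$, Gaussian concentration gives
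\[
\mathbb P\big(Y_r>br(\sqrt n+\sqrt{2t+2r})\big)\le e^{-t-r},\qquad t\ge0
\]
(see \cite{adler} for both inequalities). Sum over $r$ and the two signs. Outside an event of probability $2e^{-t}$, the supremum in the lemma is at most
\[
\sup_{r\ge1}\big(br(\sqrt n+\sqrt{2t}+\sqrt{2r})-\eta(r-1)^2\big)\le M(n+t).
\]
Integrating this tail bound proves the lemma. \qed

\section{Proof of Theorem \ref{thmbound}}\label{pfbound}
The proof treats the posterior of the whole path as a Gibbs measure. The estimate is in the spirit of Ruelle's superstability bounds \cite{ruelle}, and the iteration is Widman's hole-filling argument \cite{widman}.

Fix $k$. Let $\mathcal J$ be the set of $L$-step neighbors and $W=\operatorname{diag}(w_{ij}I)_{j\in\mathcal J}$. Let $v_l$ stack the vectors $R_j^{-1/2}v_{j,l}$, $j\in\mathcal J$. Write a candidate path as $(x_l+e_l)_{l\le k}$, where $x_l$ is the true state, and set $e_{-1}=0$. With \eqref{dg}, the density $\pi_{i,k}$ is that of $x_k+e_k$ under the random probability measure
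\[
\mu(de)\propto\exp\Big(-\sum_{l=0}^kH_l\Big)de,\qquad
H_l=V_l(\omega_l+d_l)+\tfrac12g_l^TWg_l-v_l^TWg_l .
\]
Below, $\E$, $\prec$ and $L^p$ norms refer to drawing the noise first and then $e$ from $\mu$. For an interval $J\subseteq[0,k]$ of integers, put $X(J)=\sum_{l\in J}|e_l|^2$. The aim is to prove
\begin{equation}\label{local}
X(J)\prec n\,\#J .
\end{equation}
The theorem is the case $J=\{k\}$, together with Jensen's inequality.

Define
\[
\zeta_l=n+|\omega_l|^2+\sup_{e_l}\big(|v_l^TWg_l|-\eta|e_l|^2\big),\qquad Z(J)=\sum_{l\in J}\zeta_l .
\]
Given the true path, the suprema are independent and satisfy Lemma \ref{lmgauss}. The $\omega_l$ are independent, and $\E e^{|\omega_l|^2/(2\kappa)}\le e^{Mn}$. Hence $Z(J)\prec n\,\#J$.

Assumption \ref{as2} and $|\omega+d|^2\ge|d|^2/2-|\omega|^2$ give
\begin{equation}\label{Hl}
\frac{|d_l|^2+|g_l|^2}{2\kappa}-\eta|e_l|^2-\kappa\zeta_l\;\le\; H_l\;\le\; M\big(|e_{l-1}|^2+|e_l|^2+\zeta_l\big).
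\end{equation}
For $J=[s,t]$, let $J^+=[s-1,t+1]\cap[0,k]$ and
\[
B(J)=X(J^+)-X(J)+Z(J^+).
\]
This quantity does not depend on $(e_l)_{l\in J}$. Since $|e_s|^2\le2|d_s|^2+2\kappa(|e_{s-1}|^2+n)$, inequality \eqref{detect} yields
\[
X(J)\le2\kappa\sum_{l\in J}\big(|d_l|^2+|g_l|^2\big)+MB(J).
\]
The terms that involve $(e_l)_{l\in J}$ add up to $H_J=\sum_{l=s}^{\min(t+1,k)}H_l$. As $2\eta=1/(4\kappa^2)$, it follows from \eqref{Hl} that
\begin{equation}\label{HJ}
\eta X(J)-MB(J)\le H_J\le MX(J)+MB(J).
\end{equation}
Under $\mu$, the conditional density of $(e_l)_{l\in J}$ given the other coordinates is proportional to $e^{-H_J}$. The conditional mean of $e^{\eta X(J)/2}$ is therefore at most
\[
e^{2MB(J)}\,\frac{\int e^{-\eta X(J)/2}}{\int e^{-MX(J)}}
=e^{2MB(J)}\,(2M/\eta)^{n\#J/2}.
\]
Because $B(J)\ge n\,\#J$, there is $M_1=M_1(\kappa)$ such that $U(J)=X(J)-M_1B(J)$ satisfies $\mu\big(e^{\eta U(J)/2}\big)\le1$ for almost every realization of the noise. Consequently,
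\[
Y(J):=U(J)+M_1Z(J^+)\prec n(\#J+2).
\]

With $\theta=M_1/(1+M_1)$, the definition of $U$ can be rearranged as
\[
X(J)=\theta X(J^+)+(1-\theta)Y(J).
\]
Iterate this identity along $J_0=J$, $J_{r+1}=J_r^+$. The intervals are eventually constant, so $X(J)=\sum_{r\ge0}(1-\theta)\theta^rY(J_r)$. H\"older's inequality gives
\[
\ln\E e^{X(J)/M}\le\sum_{r\ge0}(1-\theta)\theta^r\,n(\#J+2r+2)=n(\#J+2M_1+2).
\]
This proves \eqref{local}. \qed

\section{Proof of Theorem \ref{thmupper}}\label{pfupper}
Keep the notation of Appendix \ref{pfbound}, with $\mathcal J=\mathcal V$ and any weights in $[1/2,3/2]$.

\emph{Step 1: decay of correlations.} Let $F$ be a function of $e_k$ and $\Gamma$ a function of $e_s$, where $s\le k$. Both may depend on the noise. The claim is that, with $\beta=e^{-Mn}$,
\begin{equation}\label{cov}
\|\Cov_\mu(F,\Gamma)\|_{L^2}\le3\,\|F\|_{L^6}\|\Gamma\|_{L^6}\,e^{-\beta(k-s)/12}.
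\end{equation}
The argument uses the two-copy local Doeblin method of \cite{klept,douc}. Let $e,e'$ be independent samples from $\mu$, and use primes for functions of $e'$. Then
\[
\Cov_\mu(F,\Gamma)=\tfrac12(\mu\otimes\mu)\big((F-F')(\Gamma-\Gamma')\big).
\]
For $s=k$ this gives \eqref{cov}, so let $\ell=k-s\ge1$.

The density of $\mu\otimes\mu$ contains the factors $T_t=e^{-V_t(\omega_t+d_t)-V_t(\omega_t+d_t')}\le e^{2\kappa n}$. Call $t\in(s,k]$ \emph{good} if each of $|\omega_t|^2$, $|e_{t-1}|^2$, $|e'_{t-1}|^2$, $|e_t|^2$, $|e'_t|^2$ is at most $M_2n$, where $M_2=M_2(\kappa)$ is fixed below. By Assumption \ref{as2}, $T_t\ge\alpha:=e^{-Mn}$ at good times. Put $a_t=\alpha$ at good times and $a_t=0$ otherwise. With all indices in $(s,k]$,
\[
\prod_tT_t=\prod_t(T_t-a_t)+\sum_t\Big(\prod_{l<t}(T_l-a_l)\Big)\,a_t\prod_{l>t}T_l .
\]
In the $t$-th summand, exchange $e_l$ and $e_l'$ for all $l\ge t$. This preserves the summand, the remaining factors of the density, and $\Gamma-\Gamma'$. It changes the sign of $F-F'$. Hence that summand contributes zero to the covariance.

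At good times, $0\le T_t-a_t\le(1-\beta)T_t$ with $\beta=\alpha e^{-2\kappa n}$. If $\mathsf N$ is the number of good times, then
\begin{equation}\label{cov2}
|\Cov_\mu(F,\Gamma)|\le\tfrac12(\mu\otimes\mu)\big(|F-F'|\,|\Gamma-\Gamma'|\,(1-\beta)^{\mathsf N}\big).
\end{equation}
If $\mathsf N<\ell/2$, then $Z([s,k])+2X([s,k])+2X'([s,k])>M_2n\ell/2$. By \eqref{local}, the left side is $\prec n\ell$. For $M_2$ large, Markov's inequality gives $\mathbb P(\mathsf N<\ell/2)\le e^{-\ell}$. Therefore $\E(1-\beta)^{6\mathsf N}\le2e^{-\beta\ell/2}$. Applying the Jensen and H\"older inequalities to \eqref{cov2} proves \eqref{cov}.

\emph{Step 2: interpolation.} Assume $\varepsilon_i>0$, since otherwise the two filters coincide. Let $\mu_\tau$ be the measure with weight matrix $I+\tau(W-I)$, $\tau\in[0,1]$. Then $\mu_0$ gives $\pi_k$ and $\mu_1$ gives $\pi_{i,k}$. Take
\begin{align*}
F&=(1+|e_k|^2)\,\sgn\big((\pi_{i,k}-\pi_k)(x_k+e_k)\big),\\
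\Gamma_s&=\tfrac12g_s^T(W-I)g_s-v_s^T(W-I)g_s .
\end{align*}
The integral in \eqref{tv} equals
\[
\Delta=\mu_1(F)-\mu_0(F)=-\int_0^1\sum_{s=0}^k\Cov_{\mu_\tau}(F,\Gamma_s)\,d\tau .
\]
Differentiation under the integral is justified by \eqref{HJ} with $J=[0,k]$. By \eqref{local}, $\|F\|_{L^6}\le Mn$. By \eqref{local} and Lemma \ref{lmgauss} applied to $(W-I)g_s/\varepsilon_i$, also $\|\Gamma_s\|_{L^6}\le Mn\varepsilon_i$. Both bounds are uniform in $\tau$. Summing \eqref{cov} over $s$ gives $\|\Delta\|_{L^2}\le Mn^2\varepsilon_i/\beta$, which is \eqref{tv}.

\emph{Step 3: covariances.} The estimate $\hat x_{i,k}$ is a function of the measurements, so orthogonality gives
\[
\tilde P_{i,k}-P_k=\E(\hat x_{i,k}-\hat x_k)(\hat x_{i,k}-\hat x_k)^T\ge0 .
\]
Its trace is at most $\E\Delta^2$. Next, $\int(x-x_k)(x-x_k)^T\pi(x)\,dx$ has expectation $\E P_{i,k}+\tilde P_{i,k}$ for $\pi=\pi_{i,k}$, and $2P_k$ for $\pi=\pi_k$. Hence $\|\E P_{i,k}-\tilde P_{i,k}\|_2\le\E\Delta+2\E\Delta^2$. \qed

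\section{Proof of Lemma \ref{lmpolar}}\label{pfpolar}
Let $H_\varsigma=H_\varsigma(\nu)$ be the conditional entropy, in bits, of the secret given the noisy shares. Let $(\sigma_1,Y_1)$ and $(\sigma_2,Y_2)$ be independent copies of the secret and the noisy shares for $\varsigma$. Prepending a letter to the word gives
\[
H_{-\varsigma}=H(\sigma_1\sigma_2\mid Y_1,Y_2),\qquad
H_{+\varsigma}=H(\sigma_1\mid Y_1,Y_2,\sigma_1\sigma_2).
\]
The second identity holds because flipping the secret flips a fixed set of shares, so the two values of $\sigma_1\sigma_2$ give the same entropy. By the chain rule, $H_{\mp\varsigma}=H_\varsigma\pm\Delta$ for some $\Delta$.

Let $h_2$ be the binary entropy, and write $H_\varsigma=h_2(p)$ with $p\le1/2$. Mrs.\ Gerber's lemma \cite{wyner} states that
\[
H(\sigma_1\sigma_2\mid Y_1,Y_2)\ge h_2\big(2p(1-p)\big).
\]
The ratio $\big(h_2(2p(1-p))-h_2(p)\big)/\big(h_2(p)(1-h_2(p))\big)$ is continuous and positive on $(0,1/2)$, and it tends to $1$ at both ends. Hence $\Delta\ge c_0\Phi(H_\varsigma)^2$ for an absolute $c_0\in(0,1]$, where $\Phi(H)=\sqrt{H(1-H)}$.

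One has $\Phi''=-1/(4\Phi^3)$. Within distance $c_0\Phi(H)^2$ of $H$, also $\Phi^2\le2\Phi(H)^2$, so $\Phi''\le-1/(12\Phi(H)^3)$ there. Together with concavity, this gives
\[
\tfrac12\big(\Phi(H_{+\varsigma})+\Phi(H_{-\varsigma})\big)\le(1-c_0^2/24)\,\Phi(H_\varsigma).
\]
Put $\vartheta^2=1-c_0^2/24$. For every $\nu$, the average of $\Phi(H_\varsigma)$ over the words of length $D$ is at most $\delta_D^2/2$. The average of $H_\varsigma$ is the entropy $H_\emptyset$ for the empty word.

Let $a_\varsigma=H_\varsigma(2)$ and $b_\varsigma=H_\varsigma(2e^{\delta_D})$. The function $H_\emptyset(\nu)$ has a positive continuous derivative, by the I-MMSE identity \cite{guo}. Thus the average of $b_\varsigma-a_\varsigma$ is at least $c_1\delta_D$ for an absolute $c_1>0$.

If $a_\varsigma>\delta_D$, then $b_\varsigma-a_\varsigma\le1-a_\varsigma\le\Phi(a_\varsigma)/\sqrt{\delta_D}$. If $b_\varsigma<1-\delta_D$, then $b_\varsigma-a_\varsigma\le b_\varsigma\le\Phi(b_\varsigma)/\sqrt{\delta_D}$. If one of these cases held for every word, averaging would give $c_1\delta_D\le\delta_D^{3/2}$, which is false for large $D$. So some word has $a_\varsigma\le\delta_D$ and $b_\varsigma\ge1-\delta_D$. Finally, $h_2(p)^2\le4p(1-p)\le h_2(p)$ implies $H_\varsigma^2\le\mathsf m_\varsigma\le H_\varsigma$. \qed

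\section{Proof of Theorem \ref{thmlower}}\label{pflower}
Throughout, $n$ is large and $O(\cdot)$ hides absolute constants. Put
\[
m=\lfloor(n-4)/10\rfloor,\qquad D=\lfloor m/20\rfloor,\qquad T=m(2^{D+1}-1),
\]
and take the word given by Lemma \ref{lmpolar}.

\emph{Step 1: an automaton that emits shares.} A state $\alpha$ of the automaton consists of a counter modulo $T$ and signs $\lambda_0,\dots,\lambda_D,\lambda_*$. The counter advances by one per step. Its residue modulo $m$ is the \emph{position}, and a run of steps with positions $0,\dots,m-1$ is a \emph{frame}. A cycle of the counter has one frame for each vertex of the tree, in depth-first preorder.

At position $m-1$ the automaton receives a fresh sign. It writes the label of the current vertex, of depth $l$, into $\lambda_l$:
\begin{itemize}
\item the root and the first child of a $-$ vertex get the fresh sign;
\item a child of a $+$ vertex gets $\lambda_{l-1}$;
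\item the second child of a $-$ vertex gets $\lambda_{l-1}\lambda_l$, since $\lambda_l$ still holds the label of its sibling.
\end{itemize}
If the vertex is a leaf, the output $\beta$ of this step is its label. At counter value $0$ the output is a pulse $\beta=10\sqrt m$. At all other steps $\beta=0$. The last step of a cycle copies $\lambda_0$ into $\lambda_*$. Thus each cycle emits the shares of a new secret, and $\lambda_*$ holds the secret of the last complete cycle.

There are at most $8m4^D\le e^{m/8}$ states. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. A greedy choice therefore gives codewords $\mathbf c(\alpha)\in\{\pm1\}^m$ at mutual Euclidean distance at least $\sqrt m$. A vector $\psi'\in\{0,\pi\}^m$ \emph{encodes} $\alpha$ if $e^{\ii\psi'}=\mathbf c(\alpha)$.

\emph{Step 2: the system.} The state has blocks $s\in\R^{2m}$ and $a,b\in\mathbb C^{2m}$, and scalars $r,\bar r,z,u$. Here $\mathbb C$ is identified with $\R^2$. Any remaining coordinates have zero drift and play no role. Products and scalar functions of vectors act entrywise.

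Let $[\cdot]$ be the projection of $\mathbb C$ onto the closed unit disc. Let $\mathsf E(s)=\exp(2\pi\ii\,\Phi_0(s))$, where $\Phi_0$ is the standard normal distribution function. Define the readout
\[
\varrho=(\varrho',\varrho'')=[b]\,\overline{[a]}\in\mathbb C^m\times\mathbb C^m,\qquad
p=\frac1m\sum_{l=1}^m\Imag\varrho''_l .
\]
For a map $(\psi,\beta,\upsilon)=\Psi(\varrho,r,\bar r)\in\R^{2m}\times\R\times\R$, with $\psi=(\psi',\psi'')$, the nonzero components of the drift are
\begin{equation}\label{drift}
f^a=K\mathsf E(s),\qquad f^b=K\mathsf E(s)e^{\ii\psi},\qquad f^z=\gamma\beta,\qquad f^u=\upsilon .
\end{equation}
The absolute constant $K$ and the gain $\gamma\in(0,1]$ are chosen later. All sensors have $C_j=N^{-1/2}\Pi$ and $R_j=I$, where $\Pi x=(b,z)$.

To define $\Psi$, associate with each $\alpha$ the \emph{piece} $\{\varrho:|\varrho'-\mathbf c(\alpha)|\le\sqrt m/100\}$. If $\alpha$ has position $m-1$, replace it by two pieces, on which in addition $p\ge1/2$ or $p\le-1/2$. Distinct pieces are at distance at least $0.98\sqrt m$. Let $\Omega$ be their union and $\hat\Omega$ its closed $\sqrt m/10$-neighborhood. There are two rules.
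\begin{itemize}
\item The \emph{nominal rule} applies if $\varrho\in\Omega$, or if $\varrho\in\hat\Omega$ and $\bar r\le0$. The nearest piece specifies $\alpha$ and, at position $m-1$, the fresh sign. Then $\psi'$ encodes the successor of $\alpha$, $\beta$ is the output, and $\upsilon=\sqrt n\,\lambda_*(\alpha)$. All entries of $\psi''$ equal $\sat(r/\sqrt m)$ at position $0$, and $\sat(4p)$ at the other positions.
\item The \emph{reset rule} applies if $\varrho\notin\hat\Omega$ and $\bar r\ge\sqrt m/10$. Then $\psi'$ encodes a fixed state with counter $0$, and $\psi''$, $\beta$, $\upsilon$ vanish.
\end{itemize}
Near a single piece, the nominal rule is $4$-Lipschitz. The domains belonging to different pieces and the domain of the reset rule are at mutual distance at least $\sqrt m/10$. All values have norm $O(\sqrt m)$. Hence $\Psi$ is $O(1)$-Lipschitz where it has been defined. By Kirszbraun's theorem, it extends to the whole Euclidean space with the same constant. After extending, truncate $\upsilon$ to $[-\sqrt n,\sqrt n]$.

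The factors in the entrywise products above are Lipschitz with bounded entries, so $f$ is $O(1)$-Lipschitz. To check detectability, consider \eqref{dg}. The blocks of $e_l$ with zero drift equal the corresponding blocks of $d_l$. Hence $|e_l^a|=O(|d_l|+|d_{l-1}|)$. Also $|e_l^b|^2+|e_l^z|^2=|g_l|^2$, and $f^u$ depends only on $a,b,r,\bar r$. Therefore
\[
|e_l|=O\big(|d_l|+|d_{l-1}|+|d_{l-2}|+|g_l|+|g_{l-1}|\big).
\]
The first three terms of any interval are controlled by the Lipschitz bound. So \eqref{detect} holds without the term $n$, and the system is standard for an absolute $\kappa_0$.

\emph{Step 3: the mask cancels in the readout.} A subscript $t$ denotes evaluation at $x_t$. For $t\ge1$, write
\[
a_t=\mathsf E(s_{t-1})(K+\tilde\omega^a_t),\qquad
b_t=\mathsf E(s_{t-1})e^{\ii\psi_{t-1}}(K+\tilde\omega_t^b).
\]
The vectors $\tilde\omega_t^a,\tilde\omega_t^b$ are obtained from $\omega_t^a,\omega_t^b$ by rotations determined by the past. Together with the other noise blocks, they again form an independent standard Gaussian family. Since $[\cdot]$ commutes with rotations,
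\begin{equation}\label{readout}
\varrho_t=e^{\ii\psi_{t-1}}\xi_t,\qquad \xi_t=[K+\tilde\omega_t^b]\,\overline{[K+\tilde\omega_t^a]} .
\end{equation}
Thus the process $(\psi_t,\beta_t,\upsilon_t)$ is driven by $(\xi_t,r_t,\bar r_t)$ alone. The entries of $\mathsf E(s_{t-1})$ are independent and uniform on the circle. It follows that the arguments of the entries of $b_t$, $t\ge1$, are independent and uniform, and independent of all members of the Gaussian family other than $s$.

Call $\xi_t$ \emph{good} if $|\xi_t-\mathbf 1|\le\sqrt m/100$. By bounded convergence, $K$ can be fixed so that each entry satisfies $\E\exp(2\cdot10^4|\xi_{t,l}-1|^2)\le e^{1/2}$. Markov's inequality then shows that $\xi_t$ is good except with probability $e^{-m}$. Let $\xi_t^{\rm av}$ be the mean of the last $m$ entries of $\xi_t$. If $\xi_t$ is good, then $|\xi_t^{\rm av}-1|\le1/100$.

\emph{Step 4: the system runs the automaton with hidden fair signs.} Call $\tau\ge1$ a \emph{start} if $\psi'_{\tau-1}$ encodes a state of position $0$. Condition on $x_0,\dots,x_{\tau-1}$, and suppose that $\tau$ is a start. For each $t\in\{\tau,\tau+m,\dots\}$, define
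\[
\theta_0=\sat(r_t/\sqrt m),\qquad
\theta_l=\sat\big(4\Imag(e^{\ii\theta_{l-1}}\xi_{t+l}^{\rm av})\big),\quad 1\le l\le m-2 .
\]
The \emph{ideal sign} of this frame is the sign of $\Imag(e^{\ii\theta_{m-2}}\xi^{\rm av}_{t+m-1})$, which is almost surely nonzero. The \emph{ideal run} is the run of the automaton from the encoded state with these signs.

Replace $r_t$ by $-r_t$, and conjugate $\tilde\omega_l^a,\tilde\omega_l^b$ for $t<l<t+m$. This preserves the law of the noise and flips the ideal sign of that frame. It leaves unchanged the other ideal signs, the vector $b_\tau$, and the moduli of the entries of every $b_l$. The arguments of the entries of $b_l$, $l>\tau$, are independent of all these variables by Step 3. Hence the ideal signs are independent and fair, and they are independent of the entire process $b$.

For good $\xi$, the map $\theta\mapsto4\Imag(e^{\ii\theta}\xi^{\rm av})$ has derivative at least $4(\cos1-0.01)>2$ on $[-1,1]$. Moreover, $\pm\Imag(e^{\pm\ii}\xi^{\rm av})\ge\sin1-0.01>0.8$. So each step of the recursion is nondecreasing, fixes $\pm1$, and has slope at least $2$ where it is unsaturated. Given good $\xi$'s, the values of $r_t$ with $|\theta_{m-2}|<1$ therefore form an interval of length at most $8\sqrt m\,2^{-m}$.

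Suppose that all $\xi$'s are good and $|\theta_{m-2}|=1$ in every frame. Then induction with \eqref{readout} shows that $\varrho_t\in\Omega$ at every step and that the system reproduces the ideal run. Over $e^{m/10}$ steps, the probability that this fails is at most
\begin{equation}\label{fail}
e^{m/10}\big(e^{-m}+8\sqrt m\,2^{-m}\big)\le\tfrac12e^{-m/2}.
\end{equation}

\emph{Step 5: starts are frequent.} Let $p_0=\mathbb P(\bar r_t\ge\sqrt m/10)\ge e^{-m/100}$. Whatever the value of $\varrho_t$, one of the two rules applies at time $t$ with conditional probability at least $p_0$. In that case $\psi_t'$ encodes a state.

If this state has position $0$, then $t+1$ is a start. Otherwise, as long as the $\xi$'s are good, the nominal rule applies until position $m-1$ is reached. There, one of the rules applies again with probability at least $p_0$, and either rule leads to position $0$. Thus, given any $x_0,\dots,x_{t-1}$, the interval $[t+1,t+m]$ contains a start with probability at least
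\[
p_0^2(1-me^{-m})\ge e^{-m/40}.
\]
This event is determined by $x_0,\dots,x_{t+m-1}$, so the bound can be iterated.

Put $H=m\lceil e^{m/20}\rceil$, and note that $H+3T\le e^{m/10}$. Fix $k>H+3T$. The interval $(k-3T-H,\,k-3T]$ contains a start except with probability $\exp(-e^{m/40})$. Let $\tau$ be the first one. The event $\{\tau=t\}$ is determined by $x_0,\dots,x_{t-1}$, so Step 4 applies. By \eqref{fail}, except with probability $e^{-m/2}$, the time $\tau$ exists and the system follows the ideal run on $[\tau,k-1]$.

\emph{Step 6: a sharp threshold.} Let $F_k(\nu)$ be the minimum mean square error of $u_k$ given
\[
b_t+\mathcal N(0,I)\quad(t\le k),\qquad \beta_t+\mathcal N(0,\nu)\quad(t<k),
\]
with independent noises. It is nondecreasing in $\nu$. It does not depend on $\gamma$, because $z$ does not enter the drift. Since $u_k=\upsilon_{k-1}+\omega_k^u$, the quantity $F_k(\nu)-1$ is the minimum mean square error of $\upsilon_{k-1}$. Estimators of $\upsilon_{k-1}$ may be restricted to $[-\sqrt n,\sqrt n]$, so that the loss is at most $4n$.

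In the ideal run, let $t_1\le k-1$ be the last time with counter $0$. The cycle $[t_1-T,t_1)$ lies after $\tau$. It emits the shares of a secret $\sigma$, and $\upsilon_{k-1}=\sqrt n\,\sigma$. Given $\tau$ and $x_0,\dots,x_{\tau-1}$, the secret and its shares are independent of $b$ and of all outputs outside this cycle. Hence, even with this side information, the minimum error in the ideal run is $n\,\mathsf m_\varsigma(\nu)$. Lemma \ref{lmpolar} gives
\begin{equation}\label{Fhigh}
F_k\big(2e^{\delta_D}\big)\ge1+n(1-2\delta_D)-5ne^{-m/2}\ge n .
\end{equation}

For $\nu=2$, estimate $t_1$ by the last time at which the noisy output exceeds $5\sqrt m$. In the ideal run this is correct except with probability $Te^{-4m}$. Then apply the optimal decoder of Lemma \ref{lmpolar} to the preceding cycle. This uses no side information and gives
\begin{equation}\label{Flow}
F_k(2)\le1+n\delta_D+4n\big(e^{-m/2}+Te^{-4m}\big)\le2 .
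\end{equation}

\emph{Step 7: the effect of fusion.} The statistic $N^{-1/2}\sum_jy_{j,t}=\Pi x_t+\mathcal N(0,I)$ is sufficient for the centralized filter. As $z_t=\gamma\beta_{t-1}+\omega_t^z$, its error on $u_k$ is $F_k(2/\gamma^2)$. The fused vector $I_{i,t}^{(L)}$ is equivalent to
\[
N^{-1/2}\sum_jw_{ij}y_{j,t}=\Pi x_t+\mathcal N\big(0,(1+\chi_i^2)I\big).
\]
So every estimator based on the fused data has error at least $F_k(2e^\Lambda/\gamma^2)$ on $u_k$, where $\Lambda=\ln(1+\chi_i^2/2)$. Its excess error on each other coordinate is nonnegative.

Choose the absolute constant $c>0$ so that $e^{-cn}\ge8\delta_D$ for all large $n$. If $\Lambda\ge\delta_D$, take $\gamma=1$. By \eqref{Fhigh} and \eqref{Flow}, the two errors are at most $2$ and at least $n$ for all large $k$. This case includes every $\chi_i^2\ge e^{-cn}$.

If $0<\Lambda<\delta_D$, put $J=\lceil\delta_D/\Lambda\rceil\le2\delta_D/\Lambda$, and note that $\Lambda\ge\chi_i^2/4$. For each large $k$, by \eqref{Fhigh} and \eqref{Flow}, some $j\in\{0,\dots,J-1\}$ satisfies
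\[
F_k\big(2e^{(j+1)\Lambda}\big)-F_k\big(2e^{j\Lambda}\big)\ge\frac{n-2}{J}\ge\frac n2\cdot\frac{\chi_i^2}{8\delta_D}\ge\frac n2\,e^{cn}\chi_i^2 .
\]
One value of $j$ occurs for infinitely many $k$. Taking $\gamma^2=e^{-j\Lambda}$ for this value proves \eqref{lower}. The case $\Lambda=0$ is trivial. \qed

\section{Proof of Theorem \ref{thmavg}}\label{pfavg}
\emph{Part (a).} Let $F(\nu)$ be the value of $\tr P_k$ at noise level $\nu$. It is nondecreasing. For $\nu\in[1,8/3]$, Assumptions \ref{as2} and \ref{as3} hold with $3\kappa$, so $F(\nu)\le Mn$ by Theorem \ref{thmbound}.

The fused vector is a linear Gaussian observation of $\phi(x_k)$ with information matrix $S_i^{(L)}\bar S_i^\dagger S_i^{(L)}$. By Lemma \ref{lmkant}, this is at least $1-\varepsilon_i^2$ times the centralized information matrix. A linear Gaussian observation with a smaller information matrix can be simulated by a linear map and independent noise. Hence, with $\rho=1/(1-\varepsilon_i^2)\le4/3$,
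\[
n\bar G_{i,k}(\nu)\le F(\rho\nu)-F(\nu).
\]
Integrating gives
\[
n\int_1^2\bar G_{i,k}(\nu)\,d\nu\le2\int_1^2\big(F(\rho\nu)-F(\nu)\big)\frac{d\nu}\nu
\le2\int_2^{2\rho}F(\nu)\frac{d\nu}\nu\le Mn\varepsilon_i^2 .
\]

\emph{Part (b).} The system hides one sign and reveals it only through a small change of variance, which CMDF confuses with the excess noise of its fused data. Write $\chi=\chi_i$. Here $o(1)$ refers to $n\to\infty$, uniformly in $\nu\in[1,2]$ and in the allowed range of $\chi$.

Let $m=\lfloor(n-2)/7\rfloor$. The state has blocks $s,s',z\in\R^m$ and $a,b\in\mathbb C^m$, scalars $r,u$, and possibly some unused coordinates. Let $p$ be the imaginary part of the mean entry of $[b]\overline{[a]}$, and let $\psi=\sat(4p+r/\sqrt m)$. Define $f^a,f^b$ by \eqref{drift}, and set
\[
f^z=\tfrac12\chi(1+\psi)\operatorname{proj}(s'),\qquad f^u=\sqrt n\,\psi ,
\]
where $\operatorname{proj}$ projects onto the ball of radius $2\sqrt m$. The other drifts vanish, and the sensors measure $(b,z)$ as before. Since $\psi$ is $O(m^{-1/2})$-Lipschitz, the system is standard by the argument in Step 2 of Appendix \ref{pflower}.

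Take $k=\lceil A/(m\chi^4)\rceil$, where $A$ is a large absolute constant. Then $k>m$, and $k\le e^{m/4}$ if $c$ is small enough. With probability $1-o(1)$, all $\xi_t$ are good, $|r_t|\le\sqrt m$ and $|s_t'|\le2\sqrt m$ up to time $k$. On this event, each map
\[
\psi_{t-1}\mapsto\psi_t=\sat\big(4\Imag(e^{\ii\psi_{t-1}}\xi_t^{\rm av})+r_t/\sqrt m\big)
\]
fixes $\pm1$ and has slope at least $2$ where it is unsaturated. Varying $r_0$ as in Step 4 of Appendix \ref{pflower} shows that, with probability $1-o(1)$, one has $\psi_t=\sigma:=\sgn\psi_m$ for $m\le t\le k$.

The sign $\sigma$ is fair and independent of $(b,s',\omega^z)$. Indeed, negate all $r_t$, conjugate all $\tilde\omega_t^a,\tilde\omega_t^b$, and reflect each entry of $a_0$ in the line through the corresponding entry of $b_0$. This preserves the law of the noise, $b_0$, and the moduli of the entries of every $b_t$, and it negates every $\psi_t$.

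Define an \emph{ideal model} with the same $\sigma$, $b$ and $z_0$. In it, the $mk$ entries of $z_1,\dots,z_k$ are conditionally independent centered Gaussians, of variance $1+\chi^2$ if $\sigma=1$ and of variance $1$ if $\sigma=-1$. The law of $(\psi_{k-1},b_{0:k},z_{0:k})$ is within $o(1)$ in total variation of the ideal law of $(\sigma,b_{0:k},z_{0:k})$. To see this, remove the projection and replace $\psi_t$ by $\sigma$ for $t\ge m$, which changes nothing with probability $1-o(1)$. The first $m^2$ entries then have conditional variances within $\chi^2$ of the ideal ones. By Pinsker's inequality, they contribute $O(m\chi^2)=o(1)$.

Let $Y$ be the sequence $(\Pi x_t)_{t\le k}$ observed in noise of variance $\nu$. Let $\Gamma(Y)=\E(\psi_{k-1}\mid Y)$, and let $\Gamma^\circ(Y)$ be the conditional mean of $\sigma$ in the ideal model. Testing the two laws against $\sgn(\Gamma-\Gamma^\circ)(\psi_{k-1}-\Gamma^\circ)$ gives $\E|\Gamma-\Gamma^\circ|=o(1)$.

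The centralized estimate of $u_k$ is $\sqrt n\,\Gamma(Y)$. Since $S_i^{(L)}=\Pi^T\Pi/\nu$, CMDF applies the same function to data $\tilde Y$ whose noise variance is $\nu(1+\chi^2)$. The likelihood ratio of $\tilde Y$ with respect to $Y$ has second moment at most
\[
(1-\chi^4)^{-3m(k+1)/2}=O(1).
\]
By the Cauchy--Schwarz inequality, $\E|\Gamma(\tilde Y)-\Gamma^\circ(\tilde Y)|=o(1)$ as well. So both errors on $u_k$ can be computed, up to $o(n)$, in the ideal model with the rule $\Gamma^\circ$.

Put $v=1+\nu\in[2,3]$. Then $\Gamma^\circ=\tanh(\ell/2)$, where $\ell$ is the log-likelihood ratio of $\mathcal N(0,v+\chi^2)$ against $\mathcal N(0,v)$, summed over the $mk$ observed entries. If these entries have variance $v'=v+O(\chi^2)$, then
\[
\E\ell=\frac{mk}2\Big(\frac{v'\chi^2}{v(v+\chi^2)}-\ln\Big(1+\frac{\chi^2}v\Big)\Big),\qquad \operatorname{Var}\ell\le A .
\]
The mean is at most $-A/40$ for $v'=v$, and at least $A/40$ for $v'\ge v+\chi^2$. By Chebyshev's inequality, $A$ can be fixed so that $\Gamma^\circ$ is within $0.1$ in $L^2$ of $-1$ in the first case and of $+1$ in the second.

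For the centralized data, $v'$ equals $v$ or $v+\chi^2$ according to $\sigma$. The error on $u_k$ is therefore at most $(0.01+o(1))n$. For the fused data, $v'\ge v+\nu\chi^2$ for both values of $\sigma$. The error of CMDF is therefore at least $\big((\sqrt2-0.1)^2-o(1)\big)n$. The difference exceeds $n$, so $G_{i,k}(\nu)\ge1$. \qed

\begin{thebibliography}{99}
\bibitem{olfati} R. Olfati-Saber, Distributed Kalman filtering for sensor networks, \emph{Proc. IEEE CDC}, 2007.
\bibitem{batt15} G. Battistelli, L. Chisci, G. Mugnai, A. Farina and A. Graziano, Consensus-based linear and nonlinear filtering, \emph{IEEE Trans. Automat. Control} 60, 2015.
\bibitem{hlinka} O. Hlinka, O. Slu\v{c}iak, F. Hlawatsch, P. M. Djuri\'c and M. Rupp, Likelihood consensus and its application to distributed particle filtering, arXiv:1108.6214.
\bibitem{qian} J. Qian, P. Duan, Z. Duan, G. Chen and L. Shi, Consensus-based distributed filtering with fusion step analysis, arXiv:2112.06395.
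\bibitem{periodic} J. Qian et al., Observation of periodic systems: bridge centralized Kalman filtering and consensus-based distributed filtering, arXiv:2303.08575.
\bibitem{yang} T. Yang, J. Qian, Z. Duan and Z. Sun, Distributed Kalman filter with ultimately accurate fused measurement covariance, arXiv:2504.08302.
\bibitem{batt16} G. Battistelli and L. Chisci, Stability of consensus extended Kalman filter for distributed state estimation, \emph{Automatica} 68, 2016.
\bibitem{bandy} S. Bandyopadhyay and S.-J. Chung, Distributed Bayesian filtering using logarithmic opinion pool for dynamic sensor networks, arXiv:1712.04062.
\bibitem{kalog} D. S. Kalogerias and A. P. Petropulu, Uniform $\varepsilon$-stability of distributed nonlinear filtering over DNAs: Gaussian-finite HMMs, arXiv:1602.04912.
\bibitem{legland} F. Le Gland and N. Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, \emph{Ann. Appl. Probab.} 14, 2004.
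\bibitem{klept} M. L. Kleptsyna and A. Yu. Veretennikov, On discrete time ergodic filters with wrong initial data, \emph{Probab. Theory Related Fields} 141, 2008.
\bibitem{douc} R. Douc, E. Gassiat, B. Landelle and E. Moulines, Forgetting of the initial distribution for nonergodic hidden Markov chains, \emph{Ann. Appl. Probab.} 20, 2010; preliminary version arXiv:0810.2123.
\bibitem{sontag} E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, \emph{Systems Control Lett.} 29, 1997.
\bibitem{marshall} A. W. Marshall and I. Olkin, Matrix versions of the Cauchy and Kantorovich inequalities, \emph{Aequationes Math.} 40, 1990.
\bibitem{arikan} E. Ar{\i}kan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{guruxia} V. Guruswami and P. Xia, Polar codes: speed of polarization and polynomial gap to capacity, \emph{IEEE Trans. Inform. Theory} 61, 2015.
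\bibitem{guruvel} V. Guruswami and A. Velingker, An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets, \emph{Proc. CCC}, 2015.
\bibitem{mahdavifar} H. Mahdavifar and A. Vardy, Achieving the secrecy capacity of wiretap channels using polar codes, \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{adler} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007, Chapter 2.
\bibitem{ruelle} D. Ruelle, Probability estimates for continuous spin systems, \emph{Comm. Math. Phys.} 50, 1976.
\bibitem{widman} K.-O. Widman, H\"older continuity of solutions of elliptic systems, \emph{Manuscripta Math.} 5, 1971.
\bibitem{wyner} A. D. Wyner and J. Ziv, A theorem on the entropy of certain binary sequences and applications: Part I, \emph{IEEE Trans. Inform. Theory} 19, 1973.
\bibitem{guo} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51, 2005.
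\end{thebibliography}

\end{document}
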